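# Edge-colored Clustering with Rank $r$ and $k$ Colors: Sharp Approximation Ratios for MaxECC

Claude

*Autonomous unpublished manuscript*

## Abstract

In MaxECC we color the vertices of an edge-colored hypergraph of rank $r$ with $k$ colors, so as to maximize the weight of the edges whose vertices all receive the edge's color. Srinivasan, Srinivasan and Wu (2026) gave approximation ratios $(1-e^{-r})/r$ and $1/\lceil k/2\rceil$. Results on auctions and independent sets give the stronger ratio $\max\{1/r,2/k\}$. We show that for $k\ge r$ this maximum can essentially be replaced by the sum: a Gaussian rescaling of a semidefinite solution achieves $\frac1r+\frac2k-O(\frac1{rk})$. For $k\le r$, a second algorithm achieves $(2+\log_rk-o(1))/k$. As $r\to\infty$, these ratios are optimal up to a factor $1+o(1)$ under Unique Games hardness when $k\le r$, when $r$ divides $k$, and when $k/r\to\infty$. For graphs we improve the known ratio for every $k\ge3$, obtaining $0.696$ for three colors and $0.624$ for five.

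## 1. Introduction

Many data sets record group interactions that carry a category, such as papers with a venue or teams with a task. Such data form a *hypergraph*, whose vertices are the objects and whose edges are the groups. Each edge has a color from $[k]=\{1,\dots,k\}$. The *rank* $r$ is the largest size of an edge, so graphs have rank 2.

Edge-colored clustering (ECC) assigns one color to each vertex. An edge is *satisfied* if all its vertices receive its color, and MaxECC asks to maximize the satisfied weight. A randomized polynomial-time algorithm has *approximation ratio* $\rho$ if its expected value is always at least $\rho$ times the optimum.

The known explicit guarantees exploit either a small rank or a small palette. Srinivasan et al. (2026) asked whether the two can be exploited together, and what the optimal ratio is as a function of both. We answer the first question positively. For large $r$, we answer the second over a wide range of $k$.

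### 1.1. Prior Work

Angel et al. (2016) introduced MaxECC on graphs with ratio $e^{-2}$. After several improvements, Crane et al. (2025) reached $154/405$ for graphs and $(2/e)^r/(r+1)$ for hypergraphs. Srinivasan et al. (2026) obtained $(1-e^{-r})/r$, about $0.432$ for graphs, by scaling the values of a linear program (LP). They also obtained $1/\lceil k/2\rceil$ by dependent rounding.

Two older results from other areas are stronger. First, if colors are bidders and vertices are goods, MaxECC is welfare maximization with hypergraph valuations. For that problem Abraham et al. (2012) proved the ratio $1/r$, using the rounding of Kleinberg & Tardos (2002). Second, join two edges if they intersect and differ in color. MaxECC is then a weighted independent set problem in a graph with a given $k$-coloring, for which Hochbaum (1983) proved the ratio $2/k$. Our benchmark is therefore
$$\max\{1/r,\ 2/k\}.$$

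Call a task *UG-hard* if the gap problem of the Unique Games Conjecture (Khot, 2002) reduces to it. A recent preprint (OpenAI, 2026) gives a proof of that conjecture, which turns every UG-hardness statement below into NP-hardness. Feige & Reichman (2011) showed that beating $2/k$ for independent set in $k$-colored graphs is UG-hard; this corresponds to unbounded rank. For fixed $r$ and $k$, Raghavendra (2008) identifies the optimal ratio with the integrality gap of a semidefinite program (SDP), but does not give its value. Our SDP is essentially the one used by Makarychev & Makarychev (2012) for general conjunctions.

### 1.2. Our Contributions

Define
$$\rho(r,k)=\begin{cases}\dfrac{2+\log_rk}{k}&\text{if }2\le k\le r,\\[2mm] \dfrac1r+\dfrac2k&\text{if }k\ge r.\end{cases}$$

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is $r_0$ such that the following hold for all $r\ge r_0$ and all $k\ge2$.*

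1. *MaxECC has a $(1-\varepsilon)\rho(r,k)$-approximation.*
2. *If $k\le r$, the ratio $(1+\varepsilon)\rho(r,k)$ is UG-hard.*
3. *If $k\ge r$, the ratio $(1+\varepsilon)(\lceil k/r\rceil+2)/k$ is UG-hard.*

For $k\ge r$ we have $\rho(r,k)=(k/r+2)/k$, so only the ceiling separates parts 1 and 3. Our results fall into three groups.

**(1) Gaussian scaling.** Our main algorithm multiplies the fractional color values by correlated log-normal factors before rounding them. For all $k\ge r\ge21$ its ratio is at least
$$\frac1r+\frac2k-\frac{\exp(1+2r/k)}{rk}$$
(Theorem 5.2). At $k=2r$ this is asymptotically twice the benchmark. With other parameters, the algorithm strictly beats the benchmark for all $k>r\ge2$ (Theorem 5.3).

**(2) Threshold rounding for few colors.** For $k\le r$ we obtain $(2+\log_rk-o(1))/k$ (Theorem 4.2). The numerator thus rises from 2 to 3 as $k$ grows from a constant to $r$.

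**(3) Matching limits.** Whenever a suitable Steiner system exists, the LP has integrality gap exactly $\frac1r+\frac1k-\frac1{rk}$, and beating $\frac1r+\frac2k-\frac1{rk}$ is UG-hard (Proposition A.4). A second construction handles few colors (Proposition A.5).

*Table 1.* Approximation ratios for MaxECC. The last column comes from Proposition A.4.

| $r$ | $k$ | Srinivasan et al. (2026) | $\max\{1/r,2/k\}$ | This paper | UG-hard above |
|---|---|---|---|---|---|
| 2 | 3 | 0.500 | 0.667 | **0.696** | – |
| 2 | 5 | 0.432 | 0.500 | **0.624** | – |
| 2 | 10 | 0.432 | 0.500 | **0.565** | – |
| 3 | 7 | 0.317 | 0.333 | **0.466** | 0.572 |
| 5 | 21 | 0.199 | 0.200 | **0.261** | 0.286 |
| 10 | 21 | 0.100 | 0.100 | **0.167** | 0.191 |
| 100 | 201 | 0.01000 | 0.01000 | **0.01958** | 0.01991 |

**Perspective.** The algorithms run in polynomial time even when $r$ and $k$ are part of the input. The optimality statements are asymptotic in $r$. We do not determine the optimal ratio for small ranks, or when $k/r$ tends to a non-integer greater than 1.

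## 2. Preliminaries

### 2.1. Problem Definition

Let $r,k\ge2$. An instance is a hypergraph $H=(V,E,\ell)$ with edge colors $\ell:E\to[k]$ and weights $\omega_e\ge0$. Edges are nonempty and have at most $r$ vertices, and parallel edges are allowed. A coloring $\lambda:V\to[k]$ satisfies $e$ if $\lambda(v)=\ell(e)$ for all $v\in e$. We write OPT for the largest satisfied weight. Outside the appendices we normalize $\sum_e\omega_e=1$.

### 2.2. LP and SDP Formulations

The standard LP relaxation is
$$\max\sum_e\omega_ez_e\quad\text{s.t.}\quad\sum_cx_v^c=1\ \ (v\in V),\qquad z_e\le x_v^{\ell(e)}\ \ (v\in e\in E),\qquad x,z\ge0.\tag{1}$$

The SDP has a unit vector $u_0$, a vector $u_v^c$ for each vertex and color, and a vector $y_e$ for each edge:
$$\begin{aligned}\max\quad&\sum_e\omega_e\|y_e\|^2\\ \text{s.t.}\quad&\sum_cu_v^c=u_0,\qquad\langle u_v^c,u_v^i\rangle=0&&(v\in V,\ c\ne i),\\ &\langle y_e,u_v^c\rangle=\|y_e\|^2\cdot\mathbf 1[c=\ell(e)]&&(v\in e\in E,\ c\in[k]).\end{aligned}\tag{2}$$
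A coloring gives a solution of the same value: use $u_0$ for chosen colors and satisfied edges, and $0$ elsewhere. As usual we ignore numerical precision, which costs an arbitrarily small amount in the ratio.

**Observation 1.** For a solution of (2), put $x_v^c=\|u_v^c\|^2$ and $z_e=\|y_e\|^2$. Expanding $u_0=\sum_cu_v^c$ gives $\langle u_v^c,u_0\rangle=x_v^c$, $\langle y_e,u_0\rangle=z_e$ and $\sum_cx_v^c=1$. Cauchy–Schwarz gives $z_e\le x_v^{\ell(e)}$ for $v\in e$. Hence $(x,z)$ is feasible for (1).

The *one-color solution* gives every vertex the color of largest total weight. Its value is at least $1/k$. Balancing a rounding against a trivial solution is a standard device (see, e.g., Makarychev & Makarychev, 2012), which we use in the following form.

**Observation 2.** Suppose that a rounding of an optimal solution of (1) or (2) satisfies each edge $e$ with probability at least $P(z_e)$, where $P$ is convex on $[0,1]$ and $P(0)=0$. If $P(z_*)=1/k$ for some $z_*\in(0,1]$, then the better of this rounding and the one-color solution has ratio $1/(kz_*)$.

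*Proof.* Let $\bar z=\sum_e\omega_ez_e\ge\mathrm{OPT}$. If $\bar z\le z_*$, then $1/k\ge\bar z/(kz_*)$. Otherwise, Jensen's inequality and convexity show that the rounding has expected value at least $P(\bar z)\ge(\bar z/z_*)P(z_*)=\bar z/(kz_*)$. $\square$

## 3. Exponential Clocks: $\left(\frac1r+\frac1k-\frac1{rk}\right)$-Approximation

We begin with what the LP can do. The rounding in this section is known (Buchbinder et al., 2013; Angel & Spinka, 2019), and it is a subroutine of our main algorithm.

### 3.1. The Algorithm

---
**Algorithm 1** Clock Rounding

**Input:** Rates $w_v^c\ge0$, with some positive rate at each vertex.

1. Draw independent exponential variables $T_1,\dots,T_k$ of mean 1.
2. Give each vertex $v$ the color $c$ that minimizes $T_c/w_v^c$.

---

### 3.2. Analysis

Let $e$ have color $c$, with $w_v^c>0$ for all $v\in e$. Put $a_i=\max_{v\in e}w_v^i/w_v^c$. Up to a null event, $e$ is satisfied exactly when $T_i>a_iT_c$ for all $i\ne c$. Therefore
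$$\Pr[e\text{ satisfied}]=\mathbb E\exp\Big(-T_c\sum_{i\ne c}a_i\Big)=\frac1{1+\sum_{i\ne c}a_i}\ge\frac1{1+\sum_{v\in e}\sum_{i\ne c}w_v^i/w_v^c}.\tag{3}$$

**Theorem 3.1.** *Run Algorithm 1 with $w=x$ for an optimal solution of (1). The better of its output and the one-color solution has ratio $\frac1r+\frac1k-\frac1{rk}$, even relative to the LP value.*

*Proof.* If $z_e>0$, each vertex of $e$ contributes $1/x_v^c-1\le1/z_e-1$ to the last denominator in (3). So we may take $P(z)=z/(r-(r-1)z)$ in Observation 2. This function is convex and equals $1/k$ at $z_*=r/(k+r-1)$. $\square$

*Remark 3.2.* Proposition A.4 gives instances on which this equals the integrality gap of (1). To go further we use the SDP.

## 4. Threshold Rounding: $\frac{2+\log_rk-o(1)}{k}$-Approximation

When $k\le r$, the one-color solution will pay for all edges with $z_e\le1/3$. The remaining edges bring at most two colors to any vertex, and we choose between the two by a Gaussian threshold. This adapts the independent set rounding of Karger et al. (1998) and Alon & Kahale (1998). Since an edge may conflict with arbitrarily many others, we place the thresholds at the vertices.

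### 4.1. The Threshold Subroutine

Fix $\beta\in(0,1)$ and a solution of (2). Put $\zeta=1/(2+\beta)$ and $t=\sqrt{2\beta\ln r}$. Call $e$ *heavy* if $z_e\ge\zeta$. As $\zeta>1/3$, the heavy edges at a vertex have at most two colors. Call the vertex *contested* if they have exactly two.

Let $v$ be contested between $c<i$, and write $x=x_v^c\in[\zeta,1-\zeta]$. Define the unit vectors
$$n_v^c=\frac{u_v^c-xu_0}{\sqrt{x(1-x)}},\qquad n_v^i=-n_v^c.$$
Since $(1-\zeta)/\zeta=1+\beta$, there are angles $\phi_v^c,\phi_v^i\in[0,\pi/2)$ with
$$\cos^2\phi_v^c=\frac{1-x}{(1+\beta)x},\qquad\cos^2\phi_v^i=\frac{x}{(1+\beta)(1-x)}.$$
Their average $a_v$ is positive, because the product of the two cosines is $1/(1+\beta)<1$. For $j\in\{c,i\}$ set
$$\theta_v^j=t\big(\cos\phi_v^j-\cot a_v\sin\phi_v^j\big)=t\,\frac{\sin(a_v-\phi_v^j)}{\sin a_v}.$$
Then $\theta_v^i=-\theta_v^c$, so step 2 below almost surely selects exactly one color.

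---
**Algorithm 2** Threshold Rounding

**Input:** A solution of (2) and $\beta\in(0,1)$.

1. Draw a standard Gaussian vector $g$.
2. Give each contested vertex $v$ whichever of its two colors $j$ satisfies $\langle g,n_v^j\rangle>\theta_v^j$.
3. Give every other vertex the color of its heavy edges, or any color if it has none.

---

**Lemma 4.1.** *Algorithm 2 satisfies each heavy edge with probability at least $r^{-\beta}/(14\sqrt{\ln r})$.*

*Proof.* For a standard normal $N$ and $s\ge0$ we use the standard bounds
$$\frac{\exp(-s^2/2)}{\sqrt{2\pi}(1+s)}\le\Pr[N>s]\le\tfrac12\exp(-s^2/2).$$
At a vertex contested between $c$ and $i$,
$$\cos^2a_v=\frac{1+\cos(\phi_v^c+\phi_v^i)}2\ge\cos\phi_v^c\cos\phi_v^i=\frac1{1+\beta}.$$
Hence $\cot^2a_v\ge1/\beta$ and $t\cot a_v\ge\sqrt{2\ln r}$.

Let $e$ be a heavy edge of color $j$. We may assume that it has a contested vertex, since otherwise it is always satisfied. Then $z_e<1$, and $m_e=(y_e-z_eu_0)/\sqrt{z_e(1-z_e)}$ is a unit vector. If $v\in e$ is contested between $c<i$ and $x=x_v^c$, Observation 1 gives
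$$\langle m_e,n_v^j\rangle=\sqrt{\frac{z_e}{1-z_e}}\cdot\begin{cases}\sqrt{(1-x)/x}&\text{if }j=c,\\ \sqrt{x/(1-x)}&\text{if }j=i.\end{cases}$$
As $z_e/(1-z_e)\ge1/(1+\beta)$, this inner product is $\cos\psi_v$ for some $\psi_v\in[0,\phi_v^j]$. Thus
$$\langle g,n_v^j\rangle=\langle g,m_e\rangle\cos\psi_v+N_v\sin\psi_v,$$
where $N_v$ is a standard normal independent of $\langle g,m_e\rangle$.

Condition on $\langle g,m_e\rangle>t$. If $N_v\ge-t\cot a_v$, then
$$\langle g,n_v^j\rangle>t\cos\phi_v^j-t\cot a_v\sin\phi_v^j=\theta_v^j,$$
and $v$ takes color $j$. So each contested vertex fails with conditional probability at most $\Pr[N>\sqrt{2\ln r}]\le1/(2r)$. A union bound gives
$$\Pr[e\text{ satisfied}]\ge\tfrac12\Pr[N>t]\ge\frac{r^{-\beta}}{2\sqrt{2\pi}\,(1+\sqrt{2\ln r})}\ge\frac{r^{-\beta}}{14\sqrt{\ln r}}.\qquad\square$$

### 4.2. Main Algorithm

**Theorem 4.2.** *For $r\ge3$ and $2\le k\le r$, MaxECC has an approximation with ratio*
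$$\frac1k\left(2+\log_rk-\frac{2\ln\ln r}{\ln r}-\frac{126}{(\ln r)^{3/2}}\right).$$

*Proof.* Let $\beta=\log_rk-2\ln\ln r/\ln r$, so that $\beta<1$ and $r^\beta=k/(\ln r)^2$. If $\beta\le0$, use the $2/k$-approximation of Hochbaum (1983).

Otherwise, run Algorithm 2 on an optimal solution of (2), and return the better of its output and the one-color solution. Let $A$ be the expected value returned, and let $W$ be the weight of the heavy edges. Then $A\ge1/k$, and Lemma 4.1 gives $A\ge W(\ln r)^{3/2}/(14k)$. Therefore
$$\mathrm{OPT}\le\sum_e\omega_ez_e\le\zeta+W\le kA\left(\frac1{2+\beta}+\frac{14}{(\ln r)^{3/2}}\right).$$
The claim follows from $1/(a+b)\ge1/a-b/a^2$, applied with $a=1/(2+\beta)\ge1/3$. $\square$

## 5. Gaussian Scaling: $\left(\frac1r+\frac2k-O(\frac1{rk})\right)$-Approximation

We now return to clock rounding and improve its rates. Srinivasan et al. (2026) scale each LP value by a fixed function of that value. Our scaling factors are random, and the SDP determines their correlations.

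### 5.1. Modified Algorithm with Scaling

For a nonzero vector $u$, write $\hat u=u/\|u\|$.

---
**Algorithm 3** Clock Rounding with Gaussian Scaling

**Input:** An optimal solution of (2) and parameters $B,\eta>0$.

1. Draw a standard Gaussian vector $g$.
2. Set $w_v^c=x_v^c\exp\big(B\langle g+2\eta u_0,\ \hat u_v^c\rangle\big)$ if $x_v^c>0$, and $w_v^c=0$ otherwise.
3. Run Algorithm 1 with these rates.

---

The analysis of Theorem 3.1 is tight only if $x_v^{\ell(e)}=z_e$ for all $v\in e$. In the SDP this forces all the vectors $u_v^{\ell(e)}$ to equal $y_e$. The rates of the edge's color then rise and fall together, which is the source of the gain. The shift $2\eta u_0$ makes our estimate independent of how each vertex divides its mass among the other colors.

### 5.2. Key Technical Lemma

The parameters $C$ and $q$ below appear only in the analysis.

**Lemma 5.1.** *Let $C>0$ and $q\in[0,1)$ satisfy $\exp(C^2)\le r(1-q)$. Algorithm 3 satisfies an edge with $z_e=z>0$ with probability at least*
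$$\frac{z\exp(2C\eta\sqrt z-\eta^2)}{r\,M(z)},\qquad\text{where}\quad M(z)=\max_{\sqrt z\le t\le1}(t^2-qz)\exp(B^2+C^2-2BCt).$$

*Proof.* Let $c=\ell(e)$, and let $Y=1+\sum_{v\in e}\sum_{i\ne c}w_v^i/w_v^c$, a function of $g$. By (3), the probability in question is at least $\mathbb E[1/Y]$. Put
$$h=C\hat y_e-\eta u_0,\qquad\varphi=\exp\langle g,h\rangle.$$
By Observation 1, $\|h\|^2=C^2+\eta^2-2C\eta\sqrt z$. Cauchy–Schwarz gives
$$\mathbb E[1/Y]\ge\frac{(\mathbb E\varphi)^2}{\mathbb E[\varphi^2Y]}.\tag{4}$$
For any vector $a$, the identity $\mathbb E\exp\langle g,a\rangle=\exp(\|a\|^2/2)$ yields
$$\frac{\mathbb E[\varphi^2\exp\langle g,a\rangle]}{(\mathbb E\varphi)^2}=\exp\big(\|h\|^2+2\langle h,a\rangle+\tfrac12\|a\|^2\big).\tag{5}$$

Fix $v\in e$ and $i\ne c$ with $x_v^i>0$. Put $t_v=\sqrt{z/x_v^c}\in[\sqrt z,1]$, $\Delta=\sqrt{x_v^i}-\sqrt{x_v^c}$ and $a=B(\hat u_v^i-\hat u_v^c)$. Then
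$$\frac{w_v^i}{w_v^c}=\frac{x_v^i}{x_v^c}\exp\big(\langle g,a\rangle+2B\eta\Delta\big).$$
The constraints of (2) give $\langle\hat u_v^i,\hat u_v^c\rangle=0$, $\langle\hat y_e,\hat u_v^i\rangle=0$ and $\langle\hat y_e,\hat u_v^c\rangle=t_v$. Hence
$$\tfrac12\|a\|^2=B^2,\qquad2\langle h,a\rangle=-2BCt_v-2B\eta\Delta.$$
When we apply (5), the terms containing $\Delta$ cancel:
$$\frac{\mathbb E[\varphi^2\,w_v^i/w_v^c]}{(\mathbb E\varphi)^2}=\frac{x_v^i}{x_v^c}\exp\big(\|h\|^2+B^2-2BCt_v\big).$$

Now sum over $i$ and $v$, using $\sum_{i\ne c}x_v^i/x_v^c=(t_v^2-z)/z$. For the constant term of $Y$, use (5) with $a=0$. Writing $G(t)=\exp(B^2+C^2-2BCt)$, we obtain from (4) that
$$\mathbb E[1/Y]\ge\frac{z\exp(2C\eta\sqrt z-\eta^2)}{z\exp(C^2)+\sum_{v\in e}(t_v^2-z)G(t_v)}.$$
Let $t$ be the $t_v$ with the largest summand. Since $t\le1$, we have $G(t)\ge\exp((B-C)^2)\ge1$. The denominator is therefore at most
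$$r(1-q)z\,G(t)+r(t^2-z)G(t)=r(t^2-qz)G(t)\le rM(z).\qquad\square$$

### 5.3. Approximation Guarantee

In both theorems below, we return the better of the output of Algorithm 3 and the one-color solution.

**Theorem 5.2.** *Suppose that $r\ge\exp(1+2r/k)$, as is the case whenever $k\ge r\ge21$. Then MaxECC has an approximation with ratio*
$$\frac1r+\frac2k-\frac{\exp(1+2r/k)}{rk}.$$

*Proof.* Choose
$$q=1-\frac{\exp(1+2r/k)}r,\qquad\eta^2=\frac rk,\qquad B^2=1+q\eta^2,\qquad C^2=B^2+\eta^2.$$
Then $q\in[0,1)$ and $C^2=1+(1+q)r/k\le1+2r/k$, so Lemma 5.1 applies.

To bound $M(z)$, fix $t\ge\sqrt z$ and consider the nonnegative numbers
$$a=C(B-\sqrt q\,\eta)(t+\sqrt{qz}),\qquad b=C(B+\sqrt q\,\eta)(t-\sqrt{qz}).$$
Since $B^2-q\eta^2=1$, their product is $C^2(t^2-qz)$. Their sum is $2BCt-2qC\eta\sqrt z$. Applying $s\le\exp(s-1)$ to each of them gives
$$C^2(t^2-qz)\le\exp\big(2BCt-2qC\eta\sqrt z-2\big).$$
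It follows that $M(z)\le C^{-2}\exp(B^2+C^2-2-2qC\eta\sqrt z)$.

We have $\eta^2+B^2+C^2-2=2(1+q)\eta^2$. By Lemma 5.1, each edge is thus satisfied with probability at least $P(z_e)$, where
$$P(z)=\frac{C^2z}{r}\exp\Big(2(1+q)\,\eta\,\big(C\sqrt z-\eta\big)\Big).$$
Expanding the exponential writes $P$ as a nonnegative combination of the powers $z^{1+j/2}$ with $j\ge0$. So $P$ is convex and $P(0)=0$. At $z_*=\eta^2/C^2<1$ we have $P(z_*)=\eta^2/r=1/k$. Observation 2 gives the ratio
$$\frac1{kz_*}=\frac{C^2}r=\frac1r+\frac{1+q}k.\qquad\square$$

Milder scaling covers every rank, including graphs.

**Theorem 5.3.** *Let $r,k\ge2$ and $L=\min\{1,\ln r\}$. Let $z_*\in(0,1)$ be the solution of $F_L(z_*)=1/k$, where*
$$F_L(z)=\frac{z\exp(Lz)}{r(1-z)+z\exp(L)}.$$
*Then MaxECC has a $1/(kz_*)$-approximation, and $1/(kz_*)>\frac1r+\frac1k-\frac1{rk}$.*

*Proof.* The function $F_L$ increases from 0 to 1 on $[0,1]$, so $z_*$ is well defined. Apply Lemma 5.1 with
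$$B=C=\sqrt L,\qquad\eta=\sqrt{Lz_*},\qquad q=1-\exp(L)/r.$$
On $[\sqrt z,1]$, the derivative of $(t^2-qz)\exp(2L(1-t))$ has the sign of $t-L(t^2-qz)$, which is at least $t-t^2\ge0$. Hence $M(z)=1-qz$, and we may take
$$P(z)=\frac{z\exp(2L\sqrt{zz_*}-Lz_*)}{r(1-qz)}.$$
Both the numerator and $1/(1-qz)$ are nonnegative, nondecreasing and convex, so $P$ is convex. Also $P(0)=0$ and $P(z_*)=F_L(z_*)=1/k$. Observation 2 gives the ratio.

For the strict inequality, fix $z\in(0,1)$. For $0\le s<\ln r$,
$$\frac{\partial}{\partial s}\,\frac z{F_s(z)}=z(1-z)\exp(-sz)\big(\exp(s)-r\big)<0.$$
Thus $F_L(z)>F_0(z)=z/(r-(r-1)z)$, which implies $z_*<r/(k+r-1)$. $\square$

For $k>r$ we have $\frac1r+\frac1k-\frac1{rk}\ge\max\{\frac1r,\frac2k\}$, so Theorem 5.3 strictly improves the benchmark. For graphs, the defining equation is $z_*2^{z_*}=2/k$, and the ratio is $\frac12+\frac{\ln2}k-O(k^{-2})$. The last row of Table 1 uses Theorem 5.2, and the other rows use Theorem 5.3.

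## 6. Conclusion and Open Problems

For large rank and $k\ge r$, the guarantees $1/r$ and $2/k$ add. For $k\le r$, the optimal ratio is asymptotically $(2+\log_rk)/k$. Three questions remain.

- **Non-integral $k/r$:** If $k/r\to\kappa>1$, then $k$ times the optimal ratio lies asymptotically between $\kappa+2$ and $\lceil\kappa\rceil+2$. What is its value?
- **Graphs:** Is the optimal ratio $\frac12+\Theta(\frac1k)$, and what is it for three colors?
- **Running time:** Can these guarantees be reached without solving an SDP?

## A. Tightness of Approximation Ratios

### A.1. Tools

A *basic SDP solution* consists of vectors $u_0,u_v^c$ satisfying the vertex constraints of (2), together with a distribution $\mu_e$ on the colorings of each edge $e$. These must satisfy
$$\langle u_v^i,u_{v'}^j\rangle=\Pr_{\lambda\sim\mu_e}[\lambda(v)=i,\ \lambda(v')=j]\qquad\text{for all }v,v'\in e\text{ and }i,j\in[k],$$
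including $v=v'$. The *value* of the solution is $\sum_e\omega_e\Pr_{\mu_e}[e\text{ satisfied}]$.

For fixed $r$ and $k$, MaxECC is a constraint satisfaction problem with finitely many predicates. Raghavendra's theorem specializes to it as follows.

**Theorem A.1** (Raghavendra, 2008). *Suppose that an instance with rank at most $r$ and at most $k$ colors has a basic SDP solution of value $\sigma>0$. Then every fixed ratio greater than $\mathrm{OPT}/\sigma$ is UG-hard for MaxECC with these parameters.*

A *Steiner system* $S(2,d,k)$ is a family of $d$-subsets of $[k]$, called blocks, such that each pair of points lies in exactly one block. Each point then lies in $(k-1)/(d-1)$ blocks.

**Theorem A.2** (Wilson, 1975). *For each $d\ge2$, a system $S(2,d,k)$ exists for all sufficiently large $k\equiv1\pmod{d(d-1)}$.*

A *$\tau$-correlated copy* $b$ of $a\in\{\pm1\}^n$ is obtained by flipping each coordinate independently with probability $(1-\tau)/2$. Write $T_\tau f(a)=\mathbb E[f(b)\mid a]$. We use reverse hypercontractivity in the following form.

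**Theorem A.3** (Borell, 1982; see Mossel et al., 2006). *Let $f:\{\pm1\}^n\to[0,\infty)$ be nonzero. If $\gamma>0$, $0<p<1$ and $0\le\tau\le\sqrt{(1-p)/(1+\gamma)}$, then under the uniform measure*
$$\mathbb E\big[(T_\tau f)^{-\gamma}\big]\le\big(\mathbb E[f^p]\big)^{-\gamma/p}.$$

### A.2. Tightness of Theorems 3.1 and 5.2

Our first instance generalizes the projective-plane example for fractional matchings (Füredi, 1981).

**Proposition A.4.** *Suppose that $S(2,d,k)$ exists with $k>d\ge2$, and let $r=(k-1)/(d-1)$. For rank $r$ and $k$ colors, the integrality gap of (1) is exactly $\frac dk=\frac1r+\frac1k-\frac1{rk}$. Moreover, every fixed ratio greater than*
$$\frac{d+1}k=\frac1r+\frac2k-\frac1{rk}$$
*is UG-hard.*

*Proof.* The vertices are the blocks. For each $c\in[k]$ there is one edge $e_c$, of color $c$ and weight 1, consisting of the $r$ blocks that contain $c$. Any two edges intersect, so $\mathrm{OPT}=1$. Setting $x_S^c=1/d$ for $c\in S$ gives LP value $k/d$. Together with Theorem 3.1, this proves the first claim.

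For the second, take orthonormal vectors $u_0,f_1,\dots,f_k$. For a block $S$, put $u_S^i=0$ if $i\notin S$, and
$$u_S^i=\frac{u_0}d+\frac1{\sqrt d}\Big(f_i-\frac1d\sum_{j\in S}f_j\Big)\qquad\text{if }i\in S.$$
These vectors sum to $u_0$, and $\langle u_S^i,u_S^j\rangle=\mathbf 1[i=j]/d$ for $i,j\in S$.

Fix $c$ and write $a_i=\mathbf 1[i=c]-1/d$. Distinct blocks $S,S'\in e_c$ share only the point $c$. Hence
$$\langle u_S^i,u_{S'}^j\rangle=\frac1{d^2}+\frac{a_ia_j}d\qquad(i\in S,\ j\in S').\tag{6}$$

Define $\mu_{e_c}$ as a mixture of two distributions.

- With probability $1/(d+1)$, all blocks take color $c$. Equivalently, $S$ takes $i\in S$ with probability $1/d+a_i$.
- With probability $d/(d+1)$, the blocks choose independently, and $S$ takes $i\in S$ with probability $1/d-a_i/d$. These numbers are nonnegative and sum to 1.

In the mixture, each block is uniform on its $d$ colors. Distinct blocks take colors $i$ and $j$ with probability
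$$\frac1{d^2}+a_ia_j\Big(\frac1{d+1}+\frac d{d+1}\cdot\frac1{d^2}\Big)=\frac1{d^2}+\frac{a_ia_j}d,$$
which agrees with (6). We therefore have a basic SDP solution of value at least $k/(d+1)$, and Theorem A.1 applies. $\square$

Table 1 uses the Steiner triple systems on 7, 21 and 201 points, and the projective plane $S(2,5,21)$.

### A.3. Tightness of Theorem 4.2

Our second instance joins each pair of colors by noisy hypercubes, a gadget familiar from Khot et al. (2007).

**Proposition A.5.** *Let $\delta\in(0,1)$, $2\le k\le r^{1-\delta}$ and $C_\delta=2^{4/\delta}\cdot8/\delta$. For rank $r$ and $k$ colors, every fixed ratio greater than*
$$\big(1+C_\delta r^{-\delta/2}\big)\,\frac{2+\log_rk+\delta}k$$
*is UG-hard.*

*Proof.* Put
$$\beta=\log_rk+\delta\le1,\qquad\gamma=\beta-\frac\delta2,\qquad\tau=\frac1{\sqrt{1+\beta}},\qquad\zeta=\frac1{2+\beta}.$$
Let $m=\lfloor r/(k-1)\rfloor\ge r/(2k)$ and $N=m(k-1)\le r$. We let $n\to\infty$ with all these parameters fixed.

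**The instance.** For each pair of colors $c<i$, create $m$ disjoint copies of $\{\pm1\}^n$, called *cubes*. The points of the cubes are the vertices. For a cube $Q$ of the pair $c<i$, set $\sigma_Q(c)=1$ and $\sigma_Q(i)=-1$. Each color belongs to $N$ cubes.

A random edge of color $c$ is formed as follows. Draw a uniform $a\in\{\pm1\}^n$. For each cube $Q$ of $c$, independently draw a $\tau$-correlated copy $b_Q$ of $a$, and include the point $\sigma_Q(c)b_Q$ of $Q$. The weight of an edge is its probability, so each color has total weight 1.

**Upper bound on the optimum.** Fix a coloring. In each cube, at least one of its two colors is given to at most half of the points. Declare one such color the *loser* of that cube. Let $N_c$ be the number of cubes lost by $c$.

For a cube $Q$ lost by $c$, let $f_Q(b)$ indicate that the point $\sigma_Q(c)b$ of $Q$ does not have color $c$. Then $\mathbb Ef_Q\ge1/2$. Take $p=\delta/(2(1+\beta))\ge\delta/4$, for which $(1-p)/(1+\gamma)=\tau^2$. Theorem A.3 gives
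$$\mathbb E\big[(T_\tau f_Q)^{-\gamma}\big]\le2^{\gamma/p}\le2^{4/\delta}.$$
Suppose $N_c>0$, and let $Q$ range over the cubes lost by $c$. The satisfied weight of color $c$ is at most
$$\mathbb E\prod_Q(1-T_\tau f_Q)\le\mathbb E\exp\Big(-\sum_QT_\tau f_Q\Big)\le\frac1{N_c}\sum_Q\mathbb E\exp(-N_cT_\tau f_Q)\le2^{4/\delta}N_c^{-\gamma}.$$
The second step is Jensen's inequality. The third uses $\exp(-s)\le s^{-\gamma}$ for $s>0$, which holds since $0<\gamma<1$.

Relabel the colors so that $N_1\le\dots\le N_k$. Each of the $m\binom j2$ cubes among the first $j$ colors is lost by one of those colors. Hence $N_j\ge m(j-1)/2\ge r(j-1)/(4k)$. The first color contributes at most 1, and $\sum_{j<k}j^{-\gamma}\le k^{1-\gamma}/(1-\gamma)\le2k^{1-\gamma}/\delta$. Therefore
$$\mathrm{OPT}\le1+2^{4/\delta}\Big(\frac{4k}r\Big)^\gamma\,\frac{2k^{1-\gamma}}\delta\le1+C_\delta\,kr^{-\gamma}=1+C_\delta r^{-\delta/2}.\tag{7}$$

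**The SDP solution.** Let $u_0$ be a unit vector orthogonal to $\mathbb R^n$. At the point $b$ of a cube $Q$, give each of the two colors $c$ of $Q$ the vector $\frac12(u_0+\sigma_Q(c)b/\sqrt n)$. Give all other colors the zero vector. This satisfies the vertex constraints.

Consider an edge of color $c$, given by $(b_Q)_Q$. Encode a local coloring by $s\in\{\pm1\}^N$, where $s_Q=1$ means color $c$ and $s_Q=-1$ means the other color of $Q$. The vector of the choice $s_Q$ is $\frac12(u_0+s_Qb_Q/\sqrt n)$. So we need a distribution on $s$ with
$$\mathbb Es_Q=0,\qquad\mathbb E[s_Qs_{Q'}]=\langle b_Q,b_{Q'}\rangle/n\quad(Q\ne Q').\tag{8}$$

Let $\nu_0$ return the all-ones vector with probability $\zeta$, and otherwise return independent signs of mean $-\zeta/(1-\zeta)=-\tau^2$. This distribution has full support. Its means are 0, and its pair moments are $\zeta+(1-\zeta)\tau^4=\tau^2$.

Put $\xi_{QQ'}=\langle b_Q,b_{Q'}\rangle/n-\tau^2$. Over a random edge, this has mean 0 and variance at most $1/n$. Delete every edge with some $|\xi_{QQ'}|>n^{-1/4}$. By Chebyshev's inequality this removes weight $o(1)$, and (7) still holds. For each remaining edge define
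$$\nu(s)=\nu_0(s)+2^{-N}\sum_{\{Q,Q'\}}\xi_{QQ'}\,s_Qs_{Q'},$$
where the sum is over unordered pairs of distinct cubes of $c$. Since $\nu_0$ has full support, $\nu$ is a probability distribution for large $n$. It satisfies (8) exactly, and it gives the all-ones vector probability at least $\zeta-o(1)$.

The basic SDP value is thus at least $k\zeta-o(1)$. The proposition follows from (7) and Theorem A.1 on taking $n$ large enough. $\square$

## B. Full Proof of Theorem 1.1

Here $o(1)$ refers to $r\to\infty$, uniformly in $k$. Hardness for a smaller rank or fewer colors implies hardness for $(r,k)$.

**Part 1.** For $k\le r$, apply Theorem 4.2. For $k\ge r\ge21$, the ratio of Theorem 5.2 falls short of $\rho(r,k)$ by at most $\exp(3)/(rk)\le\frac{\exp(3)}{2r}\rho(r,k)$.

**Part 2.** Let $\delta=\varepsilon/2$. If $k\le r^{1-\delta}$, apply Proposition A.5. If $r^{1-\delta}<k\le r$, apply Proposition A.4 to the system $S(2,2,k)$ of all pairs. That instance has rank $k-1$ and gives the bound $3/k\le(2+\log_rk+\delta)/k$. In both cases the bound is at most $(1+o(1))(1+\varepsilon/4)\rho(r,k)$.

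**Part 3.** Let $D=\lceil4/\varepsilon\rceil$, $j=\min\{\lceil k/r\rceil,D\}$ and $d=j+1$. Let $K$ be the largest integer at most $\min\{k,jr\}$ with $K\equiv1\pmod{d(d-1)}$. Since $d\le D+1$ and $\min\{k,jr\}\ge r$, we have $K=(1-o(1))\min\{k,jr\}$.

For large $r$, Theorem A.2 provides $S(2,d,K)$. The resulting instance has $K\le k$ colors and rank $(K-1)/j\le r$. By Proposition A.4, every fixed ratio above $(j+2)/K$ is UG-hard.

If $j=\lceil k/r\rceil$, then $\min\{k,jr\}=k$, and this bound is $(1+o(1))(\lceil k/r\rceil+2)/k$. Otherwise $j=D$ and $Dr<k$, and the bound is
$$(1+o(1))\frac{D+2}{Dr}\le(1+o(1))\frac{1+\varepsilon/2}r\le(1+o(1))\Big(1+\frac\varepsilon2\Big)\frac{\lceil k/r\rceil+2}k.$$
Taking $r_0$ large enough proves all three parts. $\square$
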